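# Double smoothing without a model for the errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is shown that optimal bandwidth selection needs no model for the dependence of the errors if the regression function is slightly smoother than the order $r$ of the kernel. The setting is an equidistant design, squared error on an interior interval and bandwidths up to $1/\log n$. The $r$-th derivative is assumed to be Hölder continuous, with unknown exponent, and not identically zero on that interval. A pairwise double smoothing selector is proposed, which minimizes realized variance plus squared bias up to a factor $1+o(1)$, uniformly over all error vectors. A randomized version has risk at most $1+o(1)$ times that of the best fixed bandwidth, uniformly over all error laws that are symmetric about the origin, and hence over all Gaussian covariance matrices. The selector attains the smallest averaged squared error, asymptotically and in probability, whenever the normalized partial sums of the errors converge in law to a process without a square integrable derivative. For one family of stationary long-memory errors it beats the best fixed bandwidth by a power of $n$. The smoothness threshold is sharp, even for stationary Gaussian errors. If the $r$-th derivative is only continuous, every factor above one is attainable but the factor one is not. With fewer derivatives no finite factor is attainable.

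*Key Words:* Bandwidth selection, dependent errors, double smoothing, long memory, oracle inequality.

## 1 Introduction

Suppose that we observe

$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=(i-0.5)/n,\quad i=1,\dots,n. \tag{1.1}$$

For the moment nothing is assumed about $\epsilon=(\epsilon_1,\dots,\epsilon_n)$. Functions are identified with their vectors of values at the design points. Away from the boundary, a kernel or local polynomial estimate of $m$ with bandwidth $h$ is a moving average

$$\hat m_h(x_i)=(W_hY)_i=\sum_{|j|\le nh}w_h(j)\,Y_{i+j}, \tag{1.2}$$

with weights of some even order $r$.

For independent errors, $h$ can be chosen by unbiased risk estimation (Rice, 1984), by plug-in rules (Gasser, Kneip and Köhler, 1991) or by double smoothing (DS; Müller, 1985, and Härdle, Hall and Marron, 1992). Under dependence such rules can break down (see the survey of Opsomer, Wang and Yang, 2001). Remedies for short-range dependence were given by Altman (1990), Chu and Marron (1991), Hart (1991) and Herrmann, Gasser and Kneip (1992), and for long memory by Ray and Tsay (1997) and Beran and Feng (2002). Each of them is tied to a class of error processes. This paper asks whether such a class is needed at all.

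### 1.1 Measures of performance

Fix $0<c<d<1$, let $I=\{i:c<x_i<d\}$, and write $\langle u,v\rangle=n^{-1}\sum_{i\in I}u_iv_i$ and $\|u\|^2=\langle u,u\rangle$. The candidate bandwidths form the nonempty set

$$H=\{k/n:\ k\in\mathbb N,\ k_0\le k\le n\bar h\},$$

where $k_0\ge1$ is a fixed integer and $\bar h\le\min(c,1-d)$. The averaged squared error (ASE) and its mean (MASE) are

$$\Delta(h)=\|\hat m_h-m\|^2,\qquad M(h)=E\Delta(h).$$

Their minimizers over $H$ are denoted by $h_{\rm ASE}$ and $h_{\rm M}$. All optimality statements below refer to $H$.

A third measure will be useful. With $b(h)=\|W_hm-m\|$, define the *realized risk*

$$R(h)=\|W_h\epsilon\|^2+b(h)^2. \tag{1.3}$$

It is the average of the two values of $\Delta(h)$ produced by $\epsilon$ and by $-\epsilon$. Thus $\Delta(h)\le2R(h)$, and $ER(h)=M(h)$ if the errors have mean zero or a symmetric law. Its definition involves no probability model.

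### 1.2 Motivation

Beran, Feng and Heiler (2009) observed that independence enters the DS criterion through its variance part. They replaced that part by an asymptotic formula, and they tied the pilot bandwidth to the current bandwidth by an inflation factor. Their stated aim, not pursued in that paper, was a DS rule for short- and long-range dependent data. They also regarded $h_{\rm ASE}$ as the proper target in principle, but worked with $h_{\rm M}$.

An asymptotic variance formula still requires a model, and the more general results in the literature need comparable information. Hall, Lahiri and Polzehl (1995) allow a very long range of dependence, provided that a block length or a leave-out number is chosen appropriately. Benhenni, Girard and Louhichi (2022) treat stationary martingale differences with more than sixteen moments. Caron, Dedecker and Michel (2021) prove an oracle inequality for model selection under an arbitrary Gaussian covariance matrix. Its leading constant exceeds one, and the penalty depends on that matrix. To our knowledge, no published selector is known to be optimal uniformly over unknown covariance matrices.

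Here the variance formula is removed altogether. The difficulty is that, for arbitrary errors, no pilot estimate need be more accurate than $\hat m_h$ itself, because slowly varying errors cannot be told from $m$. It turns out that an accurate pilot is unnecessary. A pilot error that varies slowly on the scale of two bandwidths almost cancels when these two bandwidths are compared.

### 1.3 Summary and organization

Section 2 defines a pairwise DS selector $\hat h_{\rm PDS}$ and a randomized version $\hat h_{\rm RDS}$. Section 3 gives their properties when $m^{(r)}$ varies little, relative to its size, on the scale of the pilot. Theorem 1 is an oracle inequality for $R$ that holds for every error vector. Theorem 2 is an oracle inequality for $M$ that holds for every symmetric error law. Neither has an additive remainder. Theorem 3 gives optimality with respect to $h_{\rm ASE}$ under a functional limit theorem, and Theorem 4 exhibits errors for which $h_{\rm M}$ is the wrong target. Theorem 5 covers penalized least squares. Section 4 shows that the smoothness condition cannot be dropped, nor, for location invariant selectors, the symmetry condition. Section 5 concludes, and the appendix contains the proofs.

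## 2 The proposals

### 2.1 A double smoothing criterion without a variance formula

Given a pilot estimate $u$, the usual DS criterion adds the bootstrap bias term $\|W_hu-u\|^2$ to an estimate of the variance of $\hat m_h$. We keep the bias term and use the smoothed residuals in place of the variance. For a weight $t\in[1,2]$ put

$$D_t(h,u)=\|W_h(Y-u)\|^2+t\,\|W_hu-u\|^2. \tag{2.1}$$

The ideal pilot $u=m$ gives

$$R_t(h):=D_t(h,m)=\|W_h\epsilon\|^2+t\,b(h)^2,$$

so that $R_1=R$. Weights $t>1$ are needed only for the randomized selector.

### 2.2 The pilot estimate

Let $T\ge r+1$ be an integer, the *inflation factor*, with $Tn\bar h\le|I|$. For $h=k/n$, divide $I$ into consecutive blocks of $Tk$ indices and add any remaining indices to the last block. Let $I_h$ be $I$ enlarged by $k$ indices on each side. Let $\mathcal P_h$ be the space of sequences on $I_h$ that are polynomials of degree at most $r$ on each block, the two outer polynomials being continued to $I_h\setminus I$. The pilot attached to $h$ is

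$$\tilde m_h=\arg\min_{p\in\mathcal P_h}\|\hat m_h-p\|. \tag{2.2}$$

Thus the second smoothing, at the scale $Th$, is applied to $\hat m_h$ and not to the raw data. This matters because $W_h$ may remove a large periodic error which another filter would let through.

### 2.3 The main proposal

The selector $\hat h_t$ is computed as follows.

1. For each pair $h'<h$ in $H$, say that $h$ *beats* $h'$ if $D_t(h,\tilde m_h)\le D_t(h',\tilde m_h)$. Otherwise $h'$ beats $h$.
2. Let $\hat h_t$ be the bandwidth with the most wins, taking the largest one in case of a tie.

Put $\hat h_{\rm PDS}=\hat h_1$. For an integer $J\ge1$, draw $j$ uniformly from $\{1,\dots,J\}$, independently of the data, and put

$$\hat h_{\rm RDS}=\hat h_{t_j},\qquad t_j=1+(j-1)/J^2. \tag{2.3}$$

Both selectors are unchanged if the data are rescaled or if a polynomial of degree below $r$ is added to them. For asymptotic statements we use the default constants

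$$\bar h=1/\log n,\qquad T=\max(r+1,\lceil\log\log n\rceil),\qquad J=\lceil T^{1/8}\rceil. \tag{2.4}$$

*Remark 1.* Several ingredients have precedents. Estimating the realized error with the help of a second smoother underlies the double kernel method of Devroye (1989) and the empirical functionals of Hall and Johnstone (1992). Pairwise comparisons that exploit the commutativity of convolutions are used by Goldenshluger and Lepski (2011), together with bounds on the stochastic error. Selection by the number of wins is the device of the Scheffé tournament (Devroye and Lugosi, 2001), and its analysis rests on an observation of Landau (1953).

## 3 Finite sample and asymptotic results

The following condition on the weights is in force throughout, except in subsection 3.4.

**A1.** The order $r\ge2$ is even. For all $n$ and $h\in H$, the weights are symmetric, vanish for $|j|>nh$, sum to one and satisfy $\sum_jj^lw_h(j)=0$ for $0<l<r$. Moreover, for a constant $C_0$,

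$$\sum_{j\in\mathbb Z}|w_h(j+1)-w_h(j)|\le\frac{C_0}{nh},\qquad \beta_h:=\frac{(-1)^{r/2+1}}{r!}\sum_j\Big(\frac jn\Big)^rw_h(j)\ge\frac{h^r}{C_0}.$$

The Nadaraya–Watson estimator with the Epanechnikov kernel satisfies A1 with $r=2$ and $k_0=2$. Local polynomial fitting of degree $r-1$ with this kernel satisfies A1 if $k_0$ is large enough.

For $m\in C^r[0,1]$ let $\omega$ be the modulus of continuity of $m^{(r)}$, and put

$$\theta=T^{-1/2}+T^r\,\frac{\omega(T\bar h)}{\|m^{(r)}\|}, \tag{3.1}$$

with $0/0=0$. In Proposition 1 and Theorems 1 and 2, $\theta_0\in(0,1]$ and $C$ are constants that depend only on $r$ and $C_0$.

### 3.1 Results for arbitrary errors

The basic fact is that each comparison in step 1 has a small relative error.

**Proposition 1.** *Let $m\in C^r[0,1]$ and $\theta\le\theta_0$. For every $\epsilon\in\mathbb R^n$, $t\in[1,2]$ and $h'<h$ in $H$,*

$$\big|D_t(h,\tilde m_h)-D_t(h',\tilde m_h)-\{R_t(h)-R_t(h')\}\big|\le C\theta\,\{R_t(h)+R_t(h')\}.$$

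**Theorem 1.** *Let $m\in C^r[0,1]$ and $\theta\le\theta_0$. For every $\epsilon\in\mathbb R^n$ and $t\in[1,2]$ we have $R_t(\hat h_t)\le(1+C\theta)\min_HR_t$. In particular,*

$$R(\hat h_{\rm PDS})\le(1+C\theta)\min_{h\in H}R(h). \tag{3.2}$$

The errors in Theorem 1 may be deterministic, of any size, and chosen with knowledge of $m$ and of the procedure. The number of candidate bandwidths does not enter the bound.

### 3.2 Results with respect to $h_{\rm M}$

Call an error law *symmetric* if the vectors $\epsilon$ and $-\epsilon$ have the same distribution. Every law $N(0,\Sigma)$ is symmetric.

**Theorem 2.** *Let $m\in C^r[0,1]$ and $\theta\le\theta_0$.*

*i) For every symmetric error law,*

$$E\Delta(\hat h_{\rm RDS})\le\{1+C(J^{-1}+J\theta^{1/2})\}\,E\min_{h\in H}R(h)\le\{1+C(J^{-1}+J\theta^{1/2})\}\,M(h_{\rm M}). \tag{3.3}$$

*ii) For every error law with mean zero, $E\Delta(\hat h_{\rm PDS})\le2(1+C\theta)M(h_{\rm M})$.*

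Part i) does not follow from (3.2) by taking expectations. The cross term $\Delta-R$ has mean zero at a fixed bandwidth, but it can be as large as $R$ and it can be correlated with a selected bandwidth. The random weight makes the selected bias nearly an even function of $\epsilon$, and this removes the correlation. By convexity, (3.3) also holds for the nonrandomized average of the $J$ fitted curves.

For a fixed regression function we need one more assumption.

**A2.** $m\in C^r[0,1]$, and either $\int_c^d\{m^{(r)}\}^2>0$ or $m$ is a polynomial of degree below $r$.

**Corollary 1.** *Assume A2. Let $\bar Q_n$ be the supremum of $E\Delta(\hat h_{\rm RDS})/M(h_{\rm M})$ over all symmetric error laws with $0<M(h_{\rm M})<\infty$.*

*i) If $m^{(r)}$ is Hölder continuous with some positive exponent and (2.4) is used, then $\theta\to0$ and $\limsup\bar Q_n\le1$.*

*ii) For each $\eta>0$ there are fixed $T$ and $J$, not depending on $m$, such that $\limsup\bar Q_n\le1+\eta$ with $\bar h=1/\log n$.*

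### 3.3 Results with respect to $h_{\rm ASE}$

Some condition on the errors is needed here. If $m$ is a polynomial of degree $r$, the bias is constant, and a constant error vector can cancel it exactly at any one bandwidth. The following assumption excludes errors of this kind. The errors may form a triangular array.

**A3.** For some $a_n>0$, the processes $S_n(x)=a_n^{-1}\sum_{1\le i\le nx}\epsilon_i$ converge in distribution in $L^1[0,1]$ to a process $S$ which, almost surely, has no weak derivative in $L^2(c,d)$.

**Theorem 3.** *Assume A2 and A3, let $m^{(r)}$ be Hölder continuous and use (2.4). Then, for every $\eta>0$,*

$$P\{\Delta(\hat h_{\rm PDS})\le(1+\eta)\,\Delta(h_{\rm ASE})\}\to1.$$

*Remark 2.* Convergence in $D[0,1]$ implies convergence in $L^1[0,1]$. The condition on $S$ holds if $S(x+a)-S(x)$ is distributed as $a^\kappa\xi$ for all $x$ and $a>0$, where $\kappa<1$ and $P(\xi=0)=0$ (see the appendix). Hence A3 covers every error sequence attracted to Brownian motion, to fractional Brownian motion, to a Hermite process or to a stable Lévy motion of index above one. This includes short memory, long memory, antipersistence and infinite variance. If $a_n\to\infty$, a centred periodic component with a fixed unknown period may be added to the errors. The selector uses neither $a_n$ nor the law of $S$.

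For iid errors with enough moments, $h_{\rm M}$ and $h_{\rm ASE}$ are equivalent to first order (Härdle, Hall and Marron, 1988). Under long memory this can fail. Consider the error duration model of Parke (1999),

$$\epsilon_i=\sum_{j\le i}\xi_j\,1\{\tau_j>i-j\},\qquad P(\tau_j>k)=(k+1)^{-\alpha},\quad k=0,1,\dots, \tag{3.4}$$

where $1<\alpha<2$, the $\tau_j$ are integer durations, the $\xi_j$ are fair random signs, and all these variables are independent. The errors are stationary and symmetric, have moments of all orders, and have autocovariances $\gamma(k)\sim k^{1-\alpha}/(\alpha-1)$. Stable limits for such models were studied by Hsieh, Hurvich and Soulier (2007). Put

$$\kappa_1=\frac{\alpha-1}{2r+\alpha-1},\qquad \kappa_2=\frac{2(\alpha-1)}{\alpha(2r+1)}.$$

Then $\kappa_2>\kappa_1$, because $(2r-1)(2-\alpha)>0$.

**Theorem 4.** *Let the errors follow (3.4), let $m^{(r)}$ be Hölder continuous with $\int_c^d\{m^{(r)}\}^2>0$, and use (2.4).*

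*i) $h_{\rm M}\asymp n^{-\kappa_1}$ and $M(h_{\rm M})\asymp n^{-2r\kappa_1}$, whereas $\Delta(\hat h_{\rm PDS})=O_p(n^{-2r\kappa_2})$.*

*ii) If $\tilde h\in H$ is any random bandwidth with $h_{\rm M}/\tilde h=O_p(1)$, then $\Delta(\hat h_{\rm PDS})/\Delta(\tilde h)=O_p(n^{-2r(\kappa_2-\kappa_1)})$.*

*iii) $E\Delta(\hat h_{\rm PDS})/M(h_{\rm M})=O(n^{-\kappa})$ for some $\kappa>0$.*

For $r=2$ and $\alpha=3/2$ the two rates in i) are $n^{-4/9}$ and $n^{-8/15}$. In this model every consistent estimator of $h_{\rm M}$ loses a power of $n$, even if the autocovariances are known exactly.

### 3.4 Results for penalized least squares

The equidistant design serves mainly to make the smoothers commute, and penalized least squares smoothers commute for any design. Let $Y=m+\epsilon\in\mathbb R^n$ with the Euclidean norm. Let $G$ be a symmetric nonnegative definite matrix and put $W_h=({\rm Id}+hG)^{-1}$. Let $H$ be any nonempty finite subset of $(0,\bar h]$, and let $\mathcal P_h$ be spanned by the eigenvectors of $G$ with eigenvalues at most $1/(Th)$. Define the selectors as in section 2.

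**Theorem 5.** *Suppose that $\|G^{1+a}m\|\le L\|Gm\|$ for some $a,L>0$. Then Theorems 1 and 2 hold in this setting, with absolute constants $\theta_0$ and $C$, and with $\theta=T^{-1}+LT(T\bar h)^a$.*

This applies to smoothing splines with any design. It also applies to ridge or Tikhonov estimation of $m$ from $y=Am+e$ with $A$ injective, on taking $G=(A^\top A)^{-1}$ and $Y=GA^\top y$. Parameter choice rules that ignore the noise level cannot work for all solutions and all errors of an ill-posed problem (Bakushinskii, 1984). They are usually justified by conditions on the noise (Bauer and Reiß, 2008, and Kindermann and Neubauer, 2008). The analogue of (3.2) in Theorem 5 restricts only the solution and the range of $h$.

## 4 Limits of performance

In this section $\bar h=1/\log n$, and a *selector* is any sequence of possibly randomized rules $\tilde h$ with values in $H$.

For $s>0$ let $\mathcal C^s$ be the closure of the polynomials in the usual Hölder norm $\|\cdot\|_{(s)}$ on $[0,1]$. For integer $s$ this means the $C^s$ norm, so that $\mathcal C^r=C^r[0,1]$. Let $\mathcal G$ be the set of even integrable functions $f\ge1$ on $[-\pi,\pi]$, with the $L^1$ distance. For $f\in\mathcal G$ let the errors be the centred stationary Gaussian process with autocovariances $\int\cos(k\lambda)f(\lambda)\,d\lambda$, and put

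$$Q_n(m,f)=E\Delta(\tilde h)/M(h_{\rm M}).$$

**Theorem 6.** *Let $\tilde h$ be any selector.*

*i) The set of $(m,f)$ with $\limsup Q_n(m,f)\le1$ is meagre in $\mathcal C^r\times\mathcal G$.*

*ii) For $0<s<r$, the set of $(m,f)$ with $\limsup Q_n(m,f)<\infty$ is meagre in $\mathcal C^s\times\mathcal G$.*

These spaces are complete. Hence every selector fails on a dense set of pairs, each consisting of a fixed function and a fixed stationary Gaussian process. Together with Corollary 1 this gives the following picture, for all symmetric error laws and for stationary Gaussian errors alike.

| Regression functions | Factor that a single selector can guarantee asymptotically |
|---|---|
| A2, with $m^{(r)}$ Hölder continuous | $1$ |
| A2 only | every $1+\eta$, but not $1$ |
| $\mathcal C^s$ with $s<r$ | no finite factor |

The symmetry in Theorem 2 i) cannot be weakened to a zero mean, at least for location invariant rules.

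**Proposition 2.** *Let $m(x)=(-1)^{r/2+1}x^r/r!$. There is $\kappa>0$ with the following property. If a selector $\tilde h$ is unchanged when a constant is added to all observations, then for every large $n$ there is a finitely supported error law with mean zero such that $E\Delta(\tilde h)>(1+\kappa)M(h_{\rm M})$.*

## 5 Concluding remarks

The DS literature customarily assumes more than $r$ derivatives in order to estimate the bias well. The results above show that an arbitrarily small Hölder surplus also makes a model for the variance unnecessary, and that with $r$ continuous derivatives alone this is impossible. Theorem 4 adds that under dependence the choice between $h_{\rm M}$ and $h_{\rm ASE}$ can affect the rate of convergence.

The results are of first order. No root-$n$ rate is claimed for the selected bandwidth. With (2.4) the remainders decrease very slowly, although (3.1) gives polynomial remainders when $1/\bar h$ and $T$ are suitable powers of $n$. The method needs a series long enough to contain blocks much wider than the candidate bandwidths, and its finite sample behaviour has not been studied by simulation. Two questions remain open: the best order of the remainder in (3.3), and the best factor over all error laws with mean zero. For location invariant selectors that factor lies in $(1,2]$.

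## Appendix: Proofs of the results

Up to the end of the proof of Corollary 1, $C$ denotes constants that depend only on $r$ and $C_0$. Afterwards it may also depend on the fixed quantities of the model. By A1,

$$|w_h(j)|\le C/(nh),\qquad \sum_j|w_h(j)|\le C,\qquad \beta_h\le Ch^r.$$

Write $\|z\|_h^2=n^{-1}\sum_{i\in I_h}z_i^2$.

**Lemma 1.** *Let $h'\le h$ be in $H$, let $p\in\mathcal P_h$, and let $z$ be any sequence on $I_h$. Then*

*a) $\|W_{h'}z\|\le C\|z\|_h$;*

*b) $\|W_{h'}p-p\|\le CT^{-1/2}\|p\|$;*

*c) $|\langle W_hz-W_{h'}z,\,p\rangle|\le CT^{-1/2}\|p\|\,(\|W_hz\|+\|W_{h'}z\|)$.*

The point of c) is that $z$ enters the bound only through its two smoothed versions on $I$.

**Proof.** Part a) follows from the triangle inequality.

Let $k=nh$. Let $p^\circ$ agree with $p$ on $I$ without its first $k$ and last $k$ indices, and let it vanish elsewhere on $\mathbb Z$. We prove b) together with

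$$\|W_{h'}p^\circ-p\|\le CT^{-1/2}\|p\|. \tag{A.1}$$

Let $B$ be a block with $\ell\ge Tk$ indices, let $P$ be the polynomial with $P(i)=p_i$ on $B$, and put $\mu_B=\ell^{-1}\sum_{i\in B}p_i^2$. For real $x$ within distance $\ell$ of $B$,

$$P(x)^2+\ell^2P'(x)^2\le C\mu_B.$$

Indeed, after rescaling $B$ to $\{1/\ell,\dots,1\}$, the normalized Gram matrices of $1,x,\dots,x^r$ are positive definite for each $\ell\ge r+1$ and converge to a positive definite limit.

If $i\in B$ is not among the first $2k$ or last $2k$ indices of $B$, then $(W_{h'}p)_i=(W_{h'}p^\circ)_i$. Since the weights sum to one, this value differs from $p_i$ by at most $C(k/\ell)\mu_B^{1/2}\le C\mu_B^{1/2}/T$. At each of the at most $4k$ other indices of $B$, both squared differences are bounded by $C$ times the sum of $\mu$ over $B$ and its neighbouring blocks. Now $\sum_B|B|\mu_B=n\|p\|^2$ and $|B|\ge Tk$. Hence both squared norms are at most

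$$CT^{-2}\|p\|^2+Cn^{-1}k\sum_B\mu_B\le CT^{-1}\|p\|^2.$$

For c), extend $z$ by zero and regard $W_h$ and $W_{h'}$ as convolutions on $\mathbb Z$. They are symmetric and commute, and both $W_hp^\circ$ and $W_{h'}p^\circ$ vanish outside $I$. Therefore $\langle W_hz,W_{h'}p^\circ\rangle=\langle W_{h'}z,W_hp^\circ\rangle$, and so

$$\langle W_hz-W_{h'}z,p\rangle=\langle W_hz,\,p-W_{h'}p^\circ\rangle-\langle W_{h'}z,\,p-W_hp^\circ\rangle.$$

Apply (A.1) to $h'$ and to $h$. ∎

**Lemma 2.** *Let $m\in C^r[0,1]$ and $\theta\le\theta_0$, with $\theta_0$ small enough. There is a vector $\psi$ with $\|\psi\|=1$ such that, for all $h\in H$,*

*a) $C^{-1}h^r\|m^{(r)}\|\le b(h)\le Ch^r\|m^{(r)}\|$;*

*b) $\|m-p_0\|_h\le C\theta\,b(h)$ for some $p_0\in\mathcal P_h$;*

*c) $\|W_hm-m-b(h)\psi\|\le C\theta\,b(h)$;*

*d) $\|\psi-q\|\le C\theta$ for some $q\in\mathcal P_h$.*

**Proof.** Put $F=\|m^{(r)}\|$. If $F=0$, then $\theta<\infty$ forces $m^{(r)}\equiv0$. In that case $b(h)=0$ and $m\in\mathcal P_h$, and we take $\psi$ constant.

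Otherwise put $\psi=(-1)^{r/2+1}m^{(r)}/F$. Taylor's formula and A1 give

$$\|W_hm-m-\beta_hF\psi\|\le Ch^r\omega(h)\le C\theta\beta_hF.$$

Thus $|b(h)-\beta_hF|\le C\theta\beta_hF$, and a) and c) follow for small $\theta_0$.

Each block, together with its continuation, covers an interval of length at most $4Th$, and $\omega(4Th)\le4\omega(T\bar h)\le4\theta T^{-r}F$. On such an interval $m$ differs from a Taylor polynomial of degree $r$ by at most $(4Th)^r\omega(4Th)\le C\theta h^rF$, and $\psi$ differs from a constant by at most $4\theta$. This proves b) and d). ∎

**Proof of Proposition 1.** Put $\delta^2=R_t(h)+R_t(h')$. Take $p_0$ from Lemma 2 b), and let $p=\tilde m_h-p_0\in\mathcal P_h$ and $e=\tilde m_h-m$. On $I$, $p$ is the orthogonal projection of $\hat m_h-p_0$ onto $\mathcal P_h$. Hence

$$\|p\|\le\|W_h\epsilon\|+b(h)+\|m-p_0\|\le C\delta,\qquad \|e-p\|_h\le C\theta\delta.$$

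Let $l\in\{h,h'\}$. By Lemma 1 a) and b), $\|W_le-p\|\le C\theta\delta$ and $\|W_le-e\|\le C\theta\delta$. We have

$$W_l(Y-\tilde m_h)=(W_l\epsilon-p)-(W_le-p),\qquad W_l\tilde m_h-\tilde m_h=(W_lm-m)+(W_le-e),$$

and in both expressions the first bracket has norm at most $C\delta$. Consequently

$$\big|D_t(l,\tilde m_h)-\{R_t(l)-2\langle W_l\epsilon,p\rangle+\|p\|^2\}\big|\le C\theta\delta^2.$$

Subtract the relation for $l=h'$ from that for $l=h$. The term $\|p\|^2$ cancels, and $|\langle W_h\epsilon-W_{h'}\epsilon,p\rangle|\le C\theta\delta^2$ by Lemma 1 c). ∎

**Proof of Theorem 1.** Let $C$ be the constant of Proposition 1 and take $\theta_0\le1/(2C)$. If $h_1$ beats $h_2$, that proposition gives $R_t(h_1)\le KR_t(h_2)$, where $K=(1+C\theta)/(1-C\theta)$.

Let $h\ne\hat h_t$. Then either $\hat h_t$ beats $h$, or it beats a bandwidth that beats $h$. Otherwise $h$ would beat $\hat h_t$ and every bandwidth beaten by $\hat h_t$, and would have more wins. Hence $R_t(\hat h_t)\le K^2R_t(h)$ for all $h\in H$. ∎

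**Proof of Theorem 2.** Part ii) follows from $\Delta\le2R$, (3.2) and $ER(h)=M(h)$.

For i), fix a vector $\epsilon$ and put $\delta^2=\min_HR$. Let $h_j^+$ and $h_j^-$ be the bandwidths selected with weight $t_j$ from the data $m+\epsilon$ and $m-\epsilon$. The function $R_t$ is the same for both data sets, and $\min_HR_{t_j}\le(1+J^{-1})\delta^2$. By Theorem 1,

$$R_{t_j}(h_j^\pm)\le\min_HR_{t_j}+C\theta\delta^2,\qquad R(h_j^\pm)\le(1+J^{-1}+C\theta)\delta^2. \tag{A.2}$$

*Step 1: the two selected biases are close on average.* Let $h\in\{h_j^+,h_j^-\}$ and $h'\in\{h_{j+1}^+,h_{j+1}^-\}$. By (A.2),

$$R_{t_j}(h)+R_{t_{j+1}}(h')\le R_{t_j}(h')+R_{t_{j+1}}(h)+2C\theta\delta^2.$$

This says that $J^{-2}\{b(h')^2-b(h)^2\}\le2C\theta\delta^2$. Let $U_j$ and $L_j$ be the larger and the smaller of $b(h_j^+)$ and $b(h_j^-)$. It follows that $U_{j+1}\le L_j+CJ\theta^{1/2}\delta$. Since $U_1\le C\delta$,

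$$\frac1J\sum_{j=1}^J(U_j-L_j)=\frac1J\Big\{U_1-L_J+\sum_{j<J}(U_{j+1}-L_j)\Big\}\le C(J^{-1}+J\theta^{1/2})\,\delta. \tag{A.3}$$

*Step 2: the two cross terms are close.* Put $X(h)=\langle W_h\epsilon,W_hm-m\rangle$ and $Z(h)=\langle W_h\epsilon,\psi\rangle$. At $h=h_j^\pm$, (A.2) and Lemma 2 c) give

$$|Z(h)|\le C\delta,\qquad b(h)\le C\delta,\qquad |X(h)-b(h)Z(h)|\le C\theta\delta^2.$$

Apply Lemma 2 d) at the larger of $h_j^+$ and $h_j^-$, and then Lemma 1 c) with $p=q$. This gives $|Z(h_j^+)-Z(h_j^-)|\le C\theta\delta$. Therefore

$$|X(h_j^+)-X(h_j^-)|\le C\delta(U_j-L_j)+C\theta\delta^2. \tag{A.4}$$

*Step 3: averaging.* The ASE for the data $m\pm\epsilon$ is $\Delta^\pm=R\pm2X$. Hence

$$\tfrac12\{\Delta^+(h_j^+)+\Delta^-(h_j^-)\}=\tfrac12\{R(h_j^+)+R(h_j^-)\}+X(h_j^+)-X(h_j^-).$$

By (A.2) to (A.4), the average of this over $j$ is at most $\{1+C(J^{-1}+J\theta^{1/2})\}\delta^2$. Under a symmetric law the expectation of that average is $E\Delta(\hat h_{\rm RDS})$. Finally $E\delta^2\le\min_HER(h)=M(h_{\rm M})$, where infinite values are allowed. ∎

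**Proof of Corollary 1.** If $m$ is a polynomial of degree below $r$, then $\theta=T^{-1/2}$. Otherwise $\|m^{(r)}\|$ has a positive limit. In both i) and ii), $T^r\omega(T\bar h)=o(T^{-1/2})$, so that eventually $\theta\le2T^{-1/2}$. For large $T$ and $J=\lceil T^{1/8}\rceil$, the factor in (3.3) is then at most $1+CT^{-1/8}$. ∎

**Proof of Theorem 3.** If $m$ is a polynomial of degree below $r$, then $\Delta=R$ and Theorem 1 suffices. Otherwise put

$$\chi_n=\max_{h\in H}\frac{|\langle W_h\epsilon,\psi\rangle|}{\|W_h\epsilon\|},$$

with $0/0=0$. By Lemma 2 c), for all $h\in H$,

$$|\Delta(h)-R(h)|\le2(\chi_n+C\theta)\|W_h\epsilon\|\,b(h)\le(\chi_n+C\theta)R(h). \tag{A.5}$$

In view of Theorem 1 it remains to prove that $\chi_n\to0$ in probability. For large $n$, $\chi_n$ is a measurable function of $S_n$. By the almost sure representation theorem it is enough to treat a deterministic sequence with $S_n\to S$ in $L^1$, where $S$ has no weak derivative in $L^2(c,d)$.

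Let $h_n$ attain the maximum in $\chi_n$, and put $v_n=(n/a_n)W_{h_n}\epsilon$. For $\varphi\in C_c^\infty(c,d)$ put

$$\varphi_n(x)=\sum_jw_{h_n}(j)\,\varphi\{x-(j+0.5)/n\}.$$

The weights sum to one, their absolute sum is bounded, and $h_n\le\bar h\to0$. Hence $\varphi_n'\to\varphi'$ uniformly, and $\varphi_n(1)=0$ for large $n$. Summation by parts gives

$$\langle v_n,\varphi\rangle=a_n^{-1}\sum_{i=1}^n\epsilon_i\varphi_n(i/n)=-\int_0^1S_n\varphi_n'\ \longrightarrow\ -\int_c^dS\varphi'.$$

If $\|v_n\|\le A$ along a subsequence, then $|\int S\varphi'|\le A\|\varphi\|_{L^2}$ for all such $\varphi$, and $S$ has a weak derivative in $L^2(c,d)$. This is excluded, so $\|v_n\|\to\infty$. It follows that $\langle v_n,\varphi\rangle/\|v_n\|\to0$, and therefore $\limsup\chi_n\le\lim\|\psi-\varphi\|$. Since $\psi=\pm m^{(r)}/\|m^{(r)}\|$, the last limit is the $L^2(c,d)$ distance between $\varphi$ and a fixed continuous function. It can be made arbitrarily small. ∎

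**Proof of the claim in Remark 2.** Let $F_a$ be the Lebesgue measure of the set of $x\in(c,d-a)$ with $|S(x+a)-S(x)|\le a^{(1+\kappa)/2}$. Then $EF_a\le P(|\xi|\le a^{(1-\kappa)/2})\to0$ as $a\to0$. If a path has a derivative in $L^2(c,d)$, then $\int_c^{d-a}|S(x+a)-S(x)|^2dx=O(a^2)$, and Chebyshev's inequality gives $F_a\to d-c$. By Fatou's lemma such paths have probability zero. ∎

**Proof of Theorem 4.** Put $A_j=\{j,\dots,j+\tau_j-1\}\cap\{1,\dots,n\}$, so that $\epsilon=\sum_{j\le n}\xi_j1_{A_j}$. The autocovariances are $\gamma(k)=\sum_{l\ge k}(l+1)^{-\alpha}$ for $k\ge0$.

*i)* Let $k=nh$ and $i\in I$. Since the weights sum to one,

$$E(W_h\epsilon)_i^2=\sum_jE(W_h1_{A_j})_i^2\ge\sum_jP(A_j\supset\{i-k,\dots,i+k\})=\gamma(2k).$$

Also $E(W_h\epsilon)_i^2\le Ck^{-2}\sum_{|j|,|l|\le k}\gamma(|j-l|)\le Ck^{1-\alpha}$. With Lemma 2 a), $M(h)\asymp h^{2r}+(nh)^{1-\alpha}$ uniformly on $H$. This gives the orders of $h_{\rm M}$ and $M(h_{\rm M})$.

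Put $V=n^{-2}\sum_j|A_j|^2$ and $q=2r/(2r+1)$. Conditionally on the durations,

$$E(\|W_h\epsilon\|^2\mid\tau)=\sum_j\|W_h1_{A_j}\|^2\le n^{-1}\sum_lw_h(l)^2\sum_j|A_j|^2\le CV/h.$$

Use $\Delta\le2R$ and Theorem 1, and take the element of $H$ nearest to $V^{1/(2r+1)}$. We obtain

$$E\{\Delta(\hat h_{\rm PDS})\mid\tau\}\le C\min_{h\in H}(h^{2r}+V/h)\le C(n^{-2r}+V^q+V\log n). \tag{A.6}$$

By the Borel–Cantelli lemma, only finitely many shocks with $j\le0$ last until time 1. Thus $\sum_{j\le0}|A_j|$ is bounded by a finite random variable that does not depend on $n$. The $\tau_j^2$ have tail index $\alpha/2<1$, so $\sum_{j=1}^n\tau_j^2=O_p(n^{2/\alpha})$. Hence $V=O_p(n^{2/\alpha-2})$, and (A.6) gives $\Delta(\hat h_{\rm PDS})=O_p(n^{-2r\kappa_2})$.

*ii)* We verify A3 with $a_n=n^{1/\alpha}$. Put $S_n^*(x)=a_n^{-1}\sum_{1\le j\le nx}\xi_j\tau_j$. For $1\le j\le n$, the contributions of shock $j$ to $a_nS_n$ and to $a_nS_n^*$ differ by at most $\tau_j$, and only on an interval of length at most $\tau_j/n$. Therefore

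$$\int_0^1|S_n-S_n^*|\le a_n^{-1}\Big(\sum_{j\le0}|A_j|+n^{-1}\sum_{j=1}^n\tau_j^2\Big)=o_p(1).$$

The $\xi_j\tau_j$ are iid and symmetric with $P(|\xi_j\tau_j|>x)\sim x^{-\alpha}$. For such variables $S_n^*$ converges in $D[0,1]$ to a symmetric $\alpha$-stable Lévy motion (Skorokhod, 1957). So A3 holds by Remark 2. By (A.5) and Lemma 2 a),

$$\Delta(\tilde h)\ge\{1-o_p(1)\}\,b(\tilde h)^2\ge\{1-o_p(1)\}\,\tilde h^{2r}/C.$$

Together with i) this proves ii).

*iii)* Let $\alpha/2<u\le1$. For $-n<j\le n$ we have $E|A_j|^{2u}\le E\min(\tau_j,n)^{2u}\le Cn^{2u-\alpha}$. For $j\le-n$ we have $E|A_j|^{2u}\le n^{2u}|j|^{-\alpha}$. Hence

$$EV^u\le n^{-2u}\sum_jE|A_j|^{2u}\le Cn^{1-\alpha}.$$

Since $1<\alpha<2$, we can choose $u$ with $\max(q,\alpha/2)<u<(2r+\alpha-1)/(2r+1)$. Jensen's inequality gives $EV^q\le Cn^{-(\alpha-1)q/u}$. Each of $2r$, $(\alpha-1)q/u$ and $\alpha-1$ exceeds $2r\kappa_1$. Taking expectations in (A.6) proves iii). ∎

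**Proof of Theorem 5.** The proofs of Proposition 1 and Theorems 1 and 2 use only Lemma 1, with $\theta$ in place of $T^{-1/2}$, and Lemma 2 b) to d). We verify these with $\|\cdot\|_h=\|\cdot\|$.

Both $W_h$ and ${\rm Id}-W_h$ are contractions. For $h'\le h$ and $p\in\mathcal P_h$ we have $\|W_{h'}p-p\|\le h'\|Gp\|\le\|p\|/T$. Lemma 1 c) follows as before from $\langle W_hz,W_{h'}p\rangle=\langle W_{h'}z,W_hp\rangle$.

If $Gm=0$, then $m\in\mathcal P_h$ and $b=X=0$. In that case Lemma 2 b) is trivial, and c) and d) are not needed. Otherwise put $\psi=-Gm/\|Gm\|$, and let $q$ be its projection onto $\mathcal P_h$. Then

$$\|\psi-q\|\le(Th)^a\|G^a\psi\|\le L(T\bar h)^a\le\theta/T,$$

which is d). Next, $W_hm-m=h\|Gm\|W_h\psi$ and $\|W_h\psi-\psi\|\le T^{-1}+L(T\bar h)^a\le\theta$. This gives c), and also $b(h)\ge h\|Gm\|/2$ for $\theta\le1/2$. Finally, the distance from $m$ to $\mathcal P_h$ is at most $Th\|Gm\|\,\|\psi-q\|\le2\theta b(h)$, which is b). ∎

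**Sinusoidal errors.** For the last two proofs put $\nu=n^{1/(8r)}$. The filter $W_h$ multiplies $\cos\nu x$ and $\sin\nu x$ by $\lambda_h=\sum_jw_h(j)\cos(\nu j/n)$. Summation by parts, Taylor's formula and A1 give

$$|\lambda_h|\le\frac C{\nu h},\qquad|1-\lambda_h|\le C\beta_h\nu^r,\qquad\lambda_h=1-\beta_h\nu^r+O\{(\nu h)^{r+2}\}. \tag{A.7}$$

In particular there is $\rho_0>0$, depending only on $r$ and $C_0$, such that

$$\nu h\to\rho\in(0,\rho_0]\quad\text{implies}\quad\limsup\lambda_h^2\le1-\rho^r/(2C_0). \tag{A.8}$$

**Proof of Theorem 6.** Put $s=r$ in case i). For fixed $n$ and Gaussian data, the ratio $E\Delta(\tilde h)/M(h_{\rm M})$ is continuous in the mean vector and the positive definite covariance matrix. Hence each $Q_n$ is continuous, and the set $\mathcal E$ in the statement is a Borel set.

*Step 1: category.* Suppose that $\mathcal E$ is not meagre. Then it is comeagre in some nonempty open set $O$. The sets $\{Q_n\le A\text{ for all }n\ge N\}$ are closed, and countably many of them cover $\mathcal E$. Baire's theorem yields the following property.

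(∗) Every nonempty open subset of $O$ contains a nonempty open set on which $Q_n\le A$ for all $n\ge N$, for some $N$ and $A$. In case i), any $A>1$ may be prescribed.

Apply (∗) once and shrink the resulting set. We obtain a nonempty open set $O_1\subset O$ and constants $\eta>0$, $\Lambda$, $A_1$ and $N_1$ such that, for $(m,f)\in O_1$,

$$\|m\|_{(s)}\le\Lambda,\qquad Q_n(m+u,f)\le A_1\quad\text{if }u\in\mathcal C^s,\ \|u\|_{(s)}\le\eta,\ n\ge N_1. \tag{A.9}$$

*Step 2: a perturbed model.* Take $(m,f)\in O_1$ with $m$ a polynomial and $f$ bounded. Such pairs are dense. For $\sigma>0$ put

$$a=\sigma\nu^{-s},\qquad u(x)=a(\xi_1\cos\nu x+\xi_2\sin\nu x),$$

where $\xi=(\xi_1,\xi_2)$ is standard normal. Let $\zeta$ be an independent Gaussian process with spectral density $f$. Consider the regression function $m$ with errors $u+\zeta$, and denote the ratio $E\Delta(\tilde h)/M(h_{\rm M})$ in this model by $Q_n^*$.

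We have $\|u\|_{(s)}\le C_s\sigma|\xi|$, where $C_s$ depends only on $s$. Let $\Omega=\{C_s\sigma|\xi|\le\eta\}$. Given $\xi$, the data also follow the model with regression function $m+u$ and errors $\zeta$. On $\Omega$, apply (A.9) to that model and bound its MASE at a bandwidth of order $n^{-1/2}$. Since $a^2=\sigma^2n^{-s/(4r)}$, we get

$$E(\|\hat m_{\tilde h}-m-u\|^2\mid\xi)\le C(n^{-\min(s,1)}+n^{-1/2})=o(a^2),$$

uniformly on $\Omega$. So the selector keeps $u$ as part of the curve. Also $\|u\|^2=a^2|\xi|^2\{(d-c)/2+o(1)\}$, uniformly in $\xi$. By Minkowski's inequality, in the perturbed model

$$\liminf\frac{E\Delta(\tilde h)}{(d-c)a^2}\ge e(\sigma):=\tfrac12E(|\xi|^21_\Omega). \tag{A.10}$$

Here $e(\sigma)>0$, and $e(\sigma)=1-o(\sigma^2)$ as $\sigma\to0$. In the same model,

$$M(h)=b(h)^2+\lambda_h^2a^2|I|/n+O\{1/(nh)\},\qquad b(h)\le Ch^r\sup|m^{(r)}|. \tag{A.11}$$

In case ii), take $\sigma=1$ and $h\asymp\nu^{-(s+r)/(2r)}$. Then $\nu h\to\infty$, and by (A.7) all three terms of $M(h)$ are $o(a^2)$. Thus $Q_n^*\to\infty$.

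In case i), take $h\sim\rho/\nu$ with $\rho\le\rho_0$. By (A.8) and (A.11),

$$\limsup\frac{M(h_{\rm M})}{(d-c)a^2}\le1-\frac{\rho^r}{2C_0}+C_1\frac{\rho^{2r}}{\sigma^2},$$

where $C_1$ depends only on $r$, $C_0$, $d-c$ and $\Lambda$. For small $\sigma$ we may take $\rho^r=\sigma^2/(4C_0C_1)$, and the bound becomes $1-\sigma^2/(16C_0^2C_1)$. Compare this with (A.10). For a sufficiently small fixed $\sigma$ we obtain $\liminf Q_n^*\ge1+2\kappa$, where $\sigma$ and $\kappa>0$ do not depend on the pair $(m,f)$ chosen in $O_1$.

*Step 3: contradiction.* By (∗) there is a nonempty open set $O_2\subset O_1$ on which $Q_n\le A_2$ for all $n\ge N_2$, with $A_2=1+\kappa$ in case i). Choose the pair $(m,f)$ of step 2 in $O_2$.

The perturbed errors are stationary and Gaussian. Their spectral measure is $f(\lambda)\,d\lambda$ plus two atoms of mass $a^2/2$ at $\pm\nu/n$. For fixed $n$, their covariance matrix is therefore a limit of covariance matrices of densities $f+g$, where $g\ge0$ is even and $\int g=a^2$. Since $a\to0$, all these pairs $(m,f+g)$ lie in $O_2$ once $n$ is large. By continuity, $Q_n^*\le A_2$ for all large $n$. This contradicts step 2 in both cases. ∎

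**Proof of Proposition 2.** Here $W_hm-m$ is the constant $\beta_h$. Rescale the norm so that $\|1\|=1$, which does not affect ratios. Put $a=\nu^{-r}$ and $v(x)=\sqrt2\,a\cos\nu x$. Then $\|v\|\sim a$ and $\langle v,1\rangle=o(a)$. For the error vectors $z\pm v$, with $z$ constant, it follows that

$$\Delta(h)=\{1+o(1)\}\{\lambda_h^2a^2+(\beta_h+z)^2\}, \tag{A.12}$$

uniformly in $h$ and $z$. Suppose that, for infinitely many $n$, the bound $E\Delta(\tilde h)\le(1+\kappa)M(h_{\rm M})$ holds under each of the following three laws. We argue along those $n$.

First let $\epsilon=0$. Then $M(h_{\rm M})=O(n^{-2r})$, so $E\beta_{\tilde h}=o(a)$ for the data $m$.

Next let $\epsilon=\pm v$ with equal probabilities. By (A.8) with a small $\rho$, there is $c_1>0$ such that eventually $M(h_{\rm M})\le(1-3c_1)a^2$. By (A.7), $\lambda_h^2\ge1-C\beta_h/a$ for every $h$. If $\kappa\le c_1$, then (A.12) gives $E\beta_{\tilde h}\ge c_2a$ for the data $m\pm v$ and large $n$. The constant $c_2>0$ depends neither on $\kappa$ nor on the selector.

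Finally put $z=2a/c_2$. Let $\epsilon$ equal $-z$ with probability $1/2$, and each of $z+v$ and $z-v$ with probability $1/4$. This law has mean zero. By location invariance the selector behaves as in the first two cases, so

$$E\Delta(\tilde h)\ge\{1-o(1)\}(z^2+c_2az)=\{1-o(1)\}(z^2+2a^2).$$

On the other hand, $M(h_{\rm M})\le M(k_0/n)=\{1+o(1)\}(z^2+a^2/2)$. Since $z/a$ is a fixed constant, this is a contradiction if $\kappa$ is small enough. ∎
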